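# Finite Sublanguages That Determine Grammar Semantics: A Sharp Threshold for Rooted Meaning Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when the meanings of finitely many sentences determine the meanings of all sentences. We consider constraint-based grammars that share a context-free backbone and have at most $k$ head variables per phrase. Meanings are rooted connected graphs, compared up to isomorphism, in which every block has degree at most $\Delta$. We prove that if the meanings have no $K_5$ minor, then the parse trees below a computable height determine the grammar semantics. The height depends only on $k$, $\Delta$ and the number of nonterminals, and not on the lexicon. This covers planar meanings and meanings of treewidth at most three. It follows that all consistent learners within this class converge to the same semantics, and that equivalence is decidable for monadic second-order tree-to-graph transductions with such outputs. The threshold is sharp: for treewidth four and degree six, there is a backbone for which no finite sublanguage works for all lexicons.

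## 1 Introduction

Grammars that map sentences to meanings have to be learned from little data, because semantic annotation is expensive. Learning then rests on the expectation that a grammar which is right on the simple sentences is right on all of them. The same expectation appears in theories of language acquisition, where errors are supposed to be detectable at a small depth of embedding [WC80].

Muresan [Mur] developed this idea for Lexicalized Well-Founded Grammars (LWFGs). She showed that a grammar which conforms to a sublanguage is the top element of a lattice, and can be recovered from that sublanguage and a set of representative examples (see also [MR07, Mur11]). There, a suitable sublanguage is assumed to be given, and its subphrases are annotated. This leaves open whether a finite sublanguage can be chosen in advance, annotated only at the sentence level, and still force all learners to the same semantics.

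When meanings are strings obtained by a morphism, such sublanguages are called test sets, and they always exist [AL85, KPR95]. The meanings of an LWFG, however, are conjunctions of atoms over variables. If the names of the variables and the order of the atoms are immaterial, they are graphs up to isomorphism. For such outputs the related equivalence problem is poorly understood. Equivalence of monadic second-order (MSO) transductions of trees is decidable when the outputs are ordered trees [EM05] or unordered forests [BPS18]. Bojańczyk and Schmude [BS20] posed the problem for graphs of bounded treewidth, and solved a variant in which isomorphism is relaxed.

In this paper we locate the threshold for rooted connected meanings whose blocks have bounded degree. If two grammars have the same backbone and their meanings have no $K_5$ minor, then agreement up to a computable height, independent of their lexicons, implies agreement everywhere. The statement fails at treewidth four, and hence for graphs with no $K_6$ minor.

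The proof does not encode whole meanings by polynomials, as [BPS18] does for forests. It encodes only single nodes of a canonical decomposition, and treats the paths between nodes as words. The main work is to analyze the first letter at which two such words differ. Excluding $K_5$ is what allows a common prefix to be cancelled.

Section 2 defines the grammars and their meanings. Section 3 introduces arrays of meanings and the transfer property. Section 4 shows that transfer passes from the nodes of a decomposition to whole graphs, and Section 5 applies this to graphs with no $K_5$ minor. The results on grammar induction are in Section 6, and Section 7 concludes. Appendix A gives the example of treewidth four.

## 2 Grammars and Their Meanings

**Definition 1.** A *graph* consists of a finite set of vertices, a set of *boundary* vertices, and a finite multiset of *tuples* of one to three vertices. Each tuple has a *colour* from a countable set. Isomorphisms preserve the boundary and the coloured tuples. A *meaning* is a graph with tuples of length at most two and a single boundary vertex, the *root*.

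The vertices of a meaning are its variables, and the root is its head variable. An atom $X.attr=Y$ is a pair, and an atom $X.attr=concept$ is a tuple of length one. Connectivity, degree, minors and treewidth refer to the underlying undirected multigraph without loops. A *block* is a maximal connected subgraph with an edge and with no cut vertex of its own.

**Definition 2.** A *backbone* is a context-free grammar with nonterminal set $N$. A *$k$-grammar* on it gives each nonterminal at most $k$ head attributes, and specifies:

1. for each lexical rule, a *semantic molecule*, that is, a multiset of atoms together with a variable for each head attribute;
2. for each other rule, equations among the head attributes of its nonterminals, which equate every attribute of the parent with an attribute of a child.

The molecule of a phrase is the disjoint union of the molecules of its children, with variables identified by the equations. The start symbol has one attribute, which is the root. Thus each complete parse tree $T$ has a meaning $G(T)$.

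This is the composition mechanism of LWFGs. Features with finitely many values are counted as part of the nonterminal, and ontology constraints are omitted. There is no bound on the size of a lexical molecule.

**Definition 3.** $\mathcal K_\Delta$ is the class of connected meanings that have no $K_5$ minor and in which every block has maximum degree at most $\Delta$. A grammar is *over* a class if the meanings of all its complete parse trees belong to that class.

A variable may lie in any number of blocks, so the number of its modifiers is not restricted. All rooted trees are in $\mathcal K_1$.

## 3 Arrays of Meanings

Throughout, $I$ is a finite linearly ordered set of indices. The structures below may be arbitrarily large, but they are described by fixed formulas. *Bounded* means bounded by a computable function of these formulas and of $\Delta$.

To *shrink* $I$ is to pass to a subset, in such a way that any required size of the subset is guaranteed once $|I|$ exceeds a computable bound. By the finite Ramsey theorem, we can shrink $I$ so that a given property of increasing tuples of bounded length holds for all of them or for none. Each proof shrinks $I$ a bounded number of times, often without comment.

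**Definition 4.** An *array* is a function of the pairs $i<j$ in $I$. It is *left* if it depends only on $i$, *right* if it depends only on $j$, and *simple* if it is left or right. It is *generic* if it is injective.

After discarding the first and last index, we extend a simple array to the pairs $(i,i)$ by its one-index values. Reversing the order of $I$ exchanges left and right. The next lemma is a form of the canonical Ramsey theorem [ER50].

**Lemma 1.** *Given boundedly many arrays, we can shrink $I$ so that each is simple or generic. Moreover, if $f$ is generic and $g$ is any of the arrays, then $f(i,j)=g(i',j')$ implies $(i,j)=(i',j')$ and $f=g$.*

*Proof.* Make the truth of each equation $f(i,j)=g(i',j')$ depend only on the order type of its indices. Then keep every second index. Suppose such an equation holds with $(i,j)\ne(i',j')$. One of $i,j$ is outside $\{i',j'\}$, and we can replace it by a discarded neighbour without changing the order type. So $f$ agrees on two pairs that differ in one coordinate, and is therefore independent of that coordinate. Hence an array that is not simple has the stated properties. □

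A function with values in a field has *bounded rank* if it has the form $\sum_{s=1}^{R}a_s(i)b_s(j)$ with $R$ bounded.

**Lemma 2.** *If such a function vanishes for all $i<j$, then it vanishes at $(i,i)$ for all but $R$ indices.*

*Proof.* The exceptional indices give a triangular matrix with nonzero diagonal and rank at most $R$. □

A *tame word* is a concatenation of boundedly many simple arrays of words, called its *factors*. The alphabet is arbitrary.

**Lemma 3.** *Let $p,p'$ be tame words. After shrinking:*

*(a) If $p=p'$ for all $i<j$, then $p=p'$ for all $i\le j$.*

*(b) Suppose that, for all $i<j$, neither word is a prefix of the other. Then the arrays $\ell,\ell'$ of their letters at the first mismatch are simple.*

*Proof.* Encode a word $w$ by $\sum_n y_{w_n}t^n$, with one variable $y_a$ for each letter $a$. Let $D(i,j)$ be the difference of the codes of $p$ and $p'$. Each factor starts at a position of the form $\alpha(i)+\beta(j)$. Therefore
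$$D(i,j)=\sum_r t^{\beta_r(j)}U_r(i)+\sum_s t^{\alpha_s(i)}V_s(j),$$
with one term for each factor. So $D$ has bounded rank, and (a) follows from Lemma 2.

For (b), take large sets $I_0<J_0$ of indices. Choose polynomials $c_i\in\mathbb Q[t]$ for $i\in I_0$, not all zero, with $\sum_i c_it^{\alpha_s(i)}=0$ for every $s$. Choose $d_j$ for $j\in J_0$ in the same way for the $\beta_r$. Then
$$\sum_{i,j}c_id_jD(i,j)=0.$$
The lowest coefficient in $t$ of a nonzero summand is a nonzero rational multiple of $y_{\ell(i,j)}-y_{\ell'(i,j)}$. These coefficients must cancel among the summands of least order. If $\ell$ were generic, then by Lemma 1 the variable $y_{\ell(i,j)}$ would occur in only one of them. So $\ell$ is simple, and likewise $\ell'$. □

We use MSO logic with quantification over sets of vertices and tuples, and MSO transductions in the sense of [CE12]. Formulas do not see colours.

**Definition 5.** A *split array* is a family of graphs $X(i,j)=\tau(L_i\sqcup R_j)$, for $i\le j$, where $\tau$ is an MSO transduction and $L_i,R_j$ are finite structures. Each element of $X(i,j)$ is a copy of an element of $L_i$ or $R_j$, and is called left or right accordingly. The colour of a tuple depends only on which copy of which element it is. The exceptions are boundedly many tuples named by constants, the *ports*, whose colours are arbitrary arrays.

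We use the Feferman–Vaught theorem (see [Mak04]). For each quantifier rank there are finitely many MSO theories, and the theory of a disjoint union, with any assignment of sets, is computably determined by the theories of its two parts. Shrink $I$ so that all $L_i$ have the same theory of sufficiently high rank, and likewise all $R_j$. Then:

- **(F1)** A definable relation on left elements does not depend on $j$, and symmetrically. A definable relation between left and right elements is a union of boundedly many Cartesian products.
- **(F2)** Parameters satisfying an MSO condition can be built into $L_i$ and $R_j$. To do so, choose them for one pair and reproduce their theories at the other indices. Hence split arrays are closed under transductions with parameters.
- **(F3)** Suppose a weight on tuples of sets is the product of a left and a right contribution. Its sum over the tuples satisfying an MSO formula has bounded rank, as we see by grouping the terms by theory.

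**Definition 6.** Apply Lemma 1 to the port colours of the split arrays under consideration. The *ideal version* $X^*$ of $X$ is defined for all $i\le j$. Simple port colours are extended as above. Each generic array of port colours is replaced by one fresh colour, equal arrays receiving the same one.

A class of graphs has *transfer* if, for all split arrays $X,X'$ in the class with $X\cong X'$ for $i<j$, we can shrink $I$ so that $X^*\cong X'^*$ for $i\le j$.

Without ports, this is an effective version of the equationality of Pillay and Srour [PS84]. The ports allow the property to be used inductively.

**Lemma 4.** *Suppose each graph in a class has a nonempty bounded set of linear orders of its vertices. Suppose these sets are preserved by isomorphisms and uniformly MSO-definable. Then the class has transfer.*

*Proof.* Record each vertex, and each boundary vertex, by an extra tuple of a reserved colour. The *code* of an order is the sum of
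$$y_c\,t_1^{\mathrm{pos}(v_1)}\cdots t_m^{\mathrm{pos}(v_m)}$$
over all tuples $(v_1,\dots,v_m)$, where $c$ is the colour and positions start at 1. Let $\Phi$ be the product of $z-\text{code}$ over the given orders. Two graphs are isomorphic exactly when they have the same $\Phi$.

Let $\sigma_1,\dots,\sigma_r$ be the distinct generic arrays of port colours. Form $\Phi(X)-\Phi(X')$ with a new variable $\xi_a$ at the ports coloured by $\sigma_a$, and call the result $F_{ij}(\xi_1,\dots,\xi_r)$. It has bounded degree in the $\xi_a$. A position is the size of a definable set, so by (F2) and (F3) its coefficients have bounded rank. For $i<j$,
$$F_{ij}(y_{\sigma_1(i,j)},\dots,y_{\sigma_r(i,j)})=0. \tag{1}$$

Suppose that $F_{ij}\neq0$ for all $i<j$, so that $r\ge1$. Take sets $I_0<J_0$ of size $n$. On $I_0\times J_0$ the coefficients lie in a field of transcendence degree at most $Cn$, with $C$ bounded. By (1), adjoining the $r$ arguments for one pair raises that degree by at most $r-1$. But the $rn^2$ arguments are distinct variables. Hence
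$$rn^2\le Cn+(r-1)n^2,$$
which fails for $n>C$.

After shrinking, therefore, $F_{ij}=0$ for $i<j$. By Lemma 2 this extends to $i=j$. It says that $\Phi(X^*)=\Phi(X'^*)$. □

## 4 Transfer Preserving Decompositions

**Definition 7.** Let $\mathcal C$ be a class of graphs with at most two boundary vertices. A *scheme* for $\mathcal C$ is an MSO transduction that gives each graph a rooted tree decomposition, such that isomorphisms of graphs extend to their decompositions. Each tuple is stored at one node whose bag contains it. The boundary of the root is that of the graph. The boundary of any other node is the intersection of its bag with its parent's, and has at most three vertices.

A *piece* is the subtree below a node, with an ordering of its boundary. Its size $|\cdot|$ is its number of nodes. A *sort* is a group $\Gamma$, of order at most two, of permutations of the boundary positions. A *type* of sort $\Gamma$ is a class of pieces under the isomorphisms that permute the boundary by an element of $\Gamma$. The type of a whole graph is taken under all permutations of its boundary. We give every leaf a dummy child $\bullet$ of size 0.

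A *context* is a piece in which one child of the top node is replaced by an unordered hole. A *letter* is an isomorphism class of contexts in a given sort. For each letter $\ell$, fix a representative and an ordering of its hole. Its automorphisms induce a group $\Gamma'$ on the hole. Filling the hole defines a map $A\mapsto\ell(A)$ on classes of pieces under $\Gamma'$. We put $|\ell|=|\ell(A)|-|A|$.

**Definition 8.** A scheme is *cancellative* if, for every letter, $\Gamma'$ has order at most two and the map $A\mapsto \ell(A)$ is injective.

Words of letters with matching sorts act on types by composition. For every type $W\ne\bullet$, fix an expression $W=\ell(A)$ in which $A$ is a largest child. The *heavy word* of $W$ is $h(W)=\ell\,h(A)$, where $h(\bullet)$ is empty. Thus $h(W)(\bullet)=W$, and every suffix of a heavy word is heavy.

The *top graph* of a piece has the top bag as its vertex set, and the same boundary. It has three kinds of tuples, with disjoint sets of colours:

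- the tuples stored at the top node;
- each ordering of the boundary of each child other than $\bullet$, coloured by the type of that ordered child in the trivial sort;
- the orderings of its own boundary allowed by the sort, in a reserved colour.

Two pieces have the same type exactly when their top graphs are isomorphic.

For the rest of this section, fix a cancellative scheme whose top graphs form a class with transfer.

**Lemma 5.** *(a) Let $\ell,\ell'$ be simple arrays of letters with $\ell(A)=\ell'(B)$ for $i<j$. If $A$ is generic, then $\ell=\ell'$ after shrinking.*

*(b) For two distinct letters $\ell,\ell'$, only boundedly many types $A$ satisfy $\ell(A)=\ell'(B)$ for some $B$.*

*Proof.* (a) The two top graphs are split arrays whose ports are the orderings of the holes. In the ideal version, the ports of the first have fresh colours. An isomorphism of the ideal versions must therefore send hole to hole, and so it is an isomorphism of contexts.

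(b) Sufficiently many solutions could be arranged in a generic array, with $\ell$ and $\ell'$ constant. This contradicts (a). □

Now fix split arrays $X,X'$ in $\mathcal C$, and apply the scheme to them. A decomposition consists of nodes, bag entries and stored tuples. Say that a node *owns* its entries, its tuples and its children.

*Mark* the root and every node that owns a port or an element of the opposite side. Then close the marked set under least common ancestors. A child of a marked node is *special* if its subtree contains a marked node. A *marked piece* is the array of types at a marked node, for a fixed ordering and sort.

**Lemma 6.** *After shrinking, there are boundedly many marked nodes, arranged in the same way for all $i\le j$. The top graph of a marked piece is a split array. Its ports are original ports and the orderings of the special children. In any ordering and sort, a special child has type $u(Y)$, where $u$ is a simple word and $Y$ is a marked piece lower in the tree. The same description holds for the ideal versions.*

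*Proof.* By (F1), ownership across the two sides is a union of boundedly many products. An element has only one owner, so each nonempty product has only one owner. Thus the marked nodes and special children are bounded in number. By (F2) we name them by constants, and we fix a reference ordering of every boundary.

A subtree with no marked node lies on one side and has no port. By (F1), its type depends only on the index of that side. This gives the description of the top graphs.

Consider the path from a special child down to, but excluding, the next marked node. It lies on one side, together with all the subtrees hanging from it. So its letters form a simple word. This word determines an ordering and a sort at the marked node, and we shrink $I$ to make them constant. □

Write $U\approx V$ if two arrays of types agree for $i<j$. Write $U\equiv V$ if, in addition, their ideal versions agree for $i\le j$. Simple arrays and tame words are their own ideal versions.

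**Definition 9.** A *tail* is an expression $u(Y)$, where $u$ is a simple word and $Y$ is either $\bullet$ or a marked piece of $X$ or $X'$. Its *level* is:

- 0, if $Y=\bullet$ and $u$ is heavy;
- 1, if $Y=\bullet$ and $u$ is not heavy;
- $2+e$ otherwise, where $e$ is the largest number of marked nodes strictly below $Y$ on one path.

A *matched pair* consists of $Pu(Y)\approx P'u'(Y')$, where $u(Y)$ and $u'(Y')$ are tails and $P,P'$ are tame words. We require that, for $i<j$, each of $P,P'$ is a prefix of both $Pu$ and $P'u'$.

A simple array $B$ is identified with the tail $h(B)(\bullet)$ of level 0.

**Lemma 7.** *Every matched pair satisfies $Pu(Y)\equiv P'u'(Y')$ after shrinking.*

*Proof.* We use induction on the larger level $d$ of the two tails. For $d=0$, cancel the longer of $P$ and $P'$. What remains is two heavy words of the same type. So $Pu=P'u'$, and Lemma 3(a) applies. Let $d\ge1$.

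*Step 1: top graphs.* Suppose each of $U,V$ is one of the following: a marked piece of level at most $d$; a simple array; or $\ell(W)$, with $\ell$ a simple letter and $W$ a tail of level below $d$. We claim that $U\approx V$ implies $U\equiv V$.

By Lemma 6 the top graphs are split arrays. Their ports, other than the original ones, are coloured by tails of level below $d$. By induction, such tails have equal ideal versions whenever they are equal for $i<j$. Also, if such a tail is a simple array, its ideal version is the extension of that array. Apply transfer to the top graphs, and replace each fresh colour that stands for a tail by the ideal version of that tail. This proves the claim.

*Step 2: one word is a proper prefix of the other.* Suppose $Pu$ is a proper prefix of $P'u'$. We replace the first member by an $\equiv$-equal one whose tail has lower level, keeping the pair matched.

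Let $\ell'$ be the letter of $P'u'$ that follows $Pu$. It is simple, by Lemma 3(b) with an end marker appended to $Pu$. Cancellation gives $Y\approx\ell'(B)$ for some array $B$. In particular, $Y$ is a marked piece.

If $B$ is simple, let $W=h(B)(\bullet)$. If $B$ is generic, apply transfer to the two top graphs. The fresh colours at the hole of $\ell'$ must also occur at a special child of $Y$. So $B\approx W$, where $W$ is that child with a suitable ordering and sort.

In both cases $W$ is a tail of lower level than $u(Y)$, and $Y\equiv\ell'(W)$ by Step 1. The new first member is $(Pu\ell')W$.

*Step 3: tails with simple values.* We claim that if a tail $u(Y)$ of level at most $d$ satisfies $u(Y)\approx A$ with $A$ simple, then $u(Y)\equiv A$.

This is immediate if $Y=\bullet$. Otherwise we may assume that $u$ is left. If $Y$ is a left array, the claim follows from Step 1. By cancellation this includes the case where $A$ is left.

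So let $A$ be right. Then
$$u_i(Y(i,j))=u_{i'}(Y(i',j))\qquad(i<i'<j).$$
After shrinking, either no two of the words $u_i$ are comparable in the prefix order, or all are.

If no two are comparable, cancel the common prefix of $u_i$ and $u_{i'}$. By Lemma 5(b) and cancellation, $Y(i,j)$ takes boundedly many values as $j>i'$ varies. After shrinking, $Y$ is left, a case already treated.

If all are comparable, let $u_{i_0}$ be the longest word with $i_0<j$, and put $v_j=u_{i_0}h(Y(i_0,j))$. Then $v_j(\bullet)=A_j$, and $u_i$ is a proper prefix of $v_j$ for all $i<j$. Apply Step 2 to the matched pair $u(Y)\approx v(\bullet)$. Both levels are then below $d$, since here $d\ge2$. The induction hypothesis proves the claim.

*Step 4: the words have a mismatch.* Suppose neither of $Pu$ and $P'u'$ is a prefix of the other. We replace a member whose tail has positive level by an $\equiv$-equal one whose tail has level 0, keeping the pair matched.

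Let $Q$ be the longest common prefix, and let $\ell\ne\ell'$ be the next letters. Since the pair is matched, they lie in $u$ and $u'$. Let $A,B$ be the types that follow them. Cancellation gives $\ell(A)\approx\ell'(B)$. The arrays $\ell,\ell'$ are simple by Lemma 3(b), and $A,B$ are simple by Lemma 5(a). Step 1 gives
$$\ell(A)\equiv\ell'(B). \tag{2}$$

The words $u,u'$ cannot both be heavy, since both would then continue with the heavy word of $\ell(A)$. If $u'$ is heavy, then $|A|\le|B|$. By symmetry we may therefore assume that $u(Y)$ has positive level, that $|A|\le|B|$, and that $u$ is left. An isomorphism between $\ell(A)$ and $\ell'(B)$ does not send hole to hole. So a copy of $B$ lies inside $\ell$, and
$$|A|<|\ell|. \tag{3}$$

We shall prove that, for $i<j$, the prefix $Q$ coincides with a tame word satisfying
$$Pu(Y)\equiv Q\ell(A). \tag{4}$$
By (2), we can then take $(Q\ell')\,h(B)(\bullet)$ as the new first member.

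Let $\pi(i,j)$ be the position of the mismatch within $u_i$. If $\pi$ is left, write $u=u^1\ell u^2$ with left words $u^1,u^2$. Then $Q=Pu^1$, and $u^2(Y)\equiv A$ by Step 3. This gives (4).

Otherwise we may assume that $\pi(i,j)$ is strictly monotone in $j$, in the same direction for all $i$. Write $j'\prec j$ if $\pi(i,j')<\pi(i,j)$. In that case the letter $\ell(i,j)$ is part of $A(i,j')$, so (3) gives
$$|A(i,j)|<|\ell(i,j)|\le|A(i,j')|<|\ell(i,j')|.$$
Hence $\ell$ and $A$ are not left, so they are right. If $j'\prec j''\prec j$, the same reasoning gives $|\ell_{j'}|>|\ell_{j''}|+|\ell_j|$. Keeping every second index, we obtain
$$|\ell_{j'}|>2|\ell_j|\qquad(j'\prec j). \tag{5}$$

Fix a pair $(i,j)$ and an index $j'>i$ with $j'\prec j$. Position $\pi(i,j')$ of $u_i$ lies in $Q$, so it also gives a position of $P'u'$. We call this position the *anchor* of $j'$. It holds the last letter of $P'u'$ of size at least $|\ell_{j'}|$. Indeed, the later letters of $Q$ are parts of $A_{j'}$, so they are smaller by (3). The letters after $Q$ have total size at most $|\ell_j|+|A_j|$, which is smaller by (3) and (5).

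Shrink $I$ so that all anchors lie in the same factor $v$ of $P'u'$. The anchor of $j'$ is then the last letter of $v$ of size at least $|\ell_{j'}|$.

Suppose $v$ is left, and take $j_1\prec j_2\prec j_3\prec j_4$, all greater than $i$. The pair $(i,j_4)$ shows that $u_i$, from $\pi(i,j_1)$ through $\pi(i,j_3)$, agrees with $v_i$ read from the anchor of $j_1$. In the pair $(i,j_2)$ the same two starting positions are aligned. So there is no mismatch at $\pi(i,j_2)$, a contradiction.

Thus $v$ is right. For $j_1\prec j_2$, let $Z(j_1,j_2)$ be the subword of $u_i$ that starts at $\pi(i,j_1)$ and ends just before $\pi(i,j_2)$. If $j_2\prec j_3$ and $j_3>i$, it equals the subword of $v_{j_3}$ between the two anchors. So it does not depend on $i$. A suitable $j_3$ can always be set aside. If $\prec$ is $<$, reserve the last index. If $\prec$ is $>$, keep every second index and use the discarded predecessor of $j_2$.

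Let $n$ be the last remaining index. Cut $u_i=u^1_iu^2_i$ just before $\pi(i,n)$, and discard $n$. There are two cases.

- If $\prec$ is $>$, then $Q=Pu^1Z(n,j)$ is tame. Moreover $u^2(Y)\approx Z(n,j)\ell_j(A_j)$, and the last array is right. Step 3 gives (4).

- If $\prec$ is $<$, then $Z(j,n)(u^2(Y))\approx\ell_j(A_j)$. By cancellation and Step 3, $u^2(Y)\equiv C$ for a right array $C$ with $Z(j,n)(C_j)=\ell_j(A_j)$. Keep every second index, and let $j^-$ be the discarded predecessor of $j$. Then $Q$ consists of the factors of $P'u'$ before $v$, the prefix of $v_j$ before the anchor of $j^-$, and $Z(j^-,j)$. So $Q$ is tame. The equation $Pu^1=QZ(j,n)$ holds for $i<j$, and by Lemma 3(a) for $i\le j$. This gives (4).

*Step 5: conclusion.* Steps 2 and 4 lower the sum of the two levels and add boundedly many factors. After at most $2d$ applications, we have $Pu=P'u'$ for $i<j$. By Lemma 3(a) this holds for $i\le j$. Cancellation gives $Y\approx Y'$. Either both are $\bullet$, or Step 1 gives $Y\equiv Y'$. □

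**Theorem 1.** *If a class has a cancellative scheme whose top graphs have transfer, then the class has transfer.*

*Proof.* The roots are marked. So if $X\cong X'$ for $i<j$, their types form a matched pair in which all the words are empty. Apply Lemma 7. □

## 5 Meanings without a $K_5$ Minor

We apply Theorem 1 twice, first inside a block and then to the tree of blocks. We use three known results.

1. A 2-connected multigraph has a canonical decomposition, along pairs of vertices, into cycles, bonds and simple 3-connected graphs, each a minor of it [Tut66]. This decomposition and the tree of blocks are produced by MSO transductions [Cou99].
2. A 3-connected planar graph has a unique embedding up to reflection [Whi32], and the embedding is MSO-definable [Cou00]. In particular, an automorphism is determined by the image of one *flag*, that is, an incident vertex, edge and face.
3. Call a set of three vertices *splitting* if its removal leaves at least three components. A 3-connected graph with no $K_5$ minor and no splitting triple is planar or is the Wagner graph $V_8$ [Wag37, KM92].

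The following decomposition is used in [DNTW09]. We include the argument for convenience.

**Lemma 8.** *Let $H\ne K_{3,3}$ be a simple 3-connected graph of bounded degree with no $K_5$ minor. Cutting along all splitting triples, and making each of them a triangle, gives a canonical tree whose nodes are the triples and the resulting parts. Each part is 3-connected, and is planar or $V_8$. The triples in a part bound faces. Each vertex lies in boundedly many nodes.*

*Proof.* For a splitting triple $S$, every component of $H-S$ is adjacent to all of $S$. Suppose a splitting triple $S'$ separates two vertices of $S$. Then $H-S$ has three components, each containing one vertex of $S'$, and the same holds with $S$ and $S'$ exchanged. Any further vertex would be cut off by one vertex of $S$ and one of $S'$. Hence $H=K_{3,3}$. So the splitting triples do not cross, and they define the tree.

Cutting preserves 3-connectivity. Each part is a minor of $H$, because two other components of $H-S$ can be contracted to make $S$ a triangle. A splitting triple of a part would be a splitting triple of $H$ that separates the part, so there is none. Result 3 now applies. The triangles do not separate their parts, so they bound faces; $V_8$ has no triangle.

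Finally, consider the subtree of nodes containing a vertex $v$. Every triple in it has degree at least three. Its leaves give disjoint components, each containing a neighbour of $v$. So its size is bounded. □

**Lemma 9.** *Consider blocks of degree at most $\Delta$ with no $K_5$ minor, with one boundary vertex and with arbitrary tuples of length one. This class has transfer.*

*Proof.* Let $b$ be the boundary vertex. By (F2), name its at most $\Delta$ neighbours in both arrays. After shrinking, the isomorphisms send the first neighbour in one array to a fixed neighbour in the other. Add these neighbours to the boundaries, and distinguish $b$ by a tuple of a reserved colour. It is thus enough to treat blocks whose boundary is a pair $\{b,b'\}$ of adjacent vertices.

*The scheme.* Add an auxiliary edge $bb'$, and root the decomposition of result 1 at the bond on $\{b,b'\}$. Make every original edge a leaf.

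Replace each 3-connected component other than $K_{3,3}$ by its tree from Lemma 8. Let $uv$ be the edge by which the component is attached to its parent. Root its tree at the centre of the subtree of nodes containing $u$ and $v$. All leaves of this subtree are parts, so the centre is a node. Attach each child of the component at the highest node containing its boundary. Store each tuple of length one at the highest node containing its vertex.

This decomposition is canonical, and it is produced by an MSO transduction. Indeed, a connected graph of bounded degree has a linear order definable with parameters: guess an edge colouring and a rooted spanning tree, and use preorder. By Lemma 8, a triple or part can be named by its least vertex and a bounded number. The conditions defining triples, parts, and the centre of a bounded subtree are MSO conditions.

*The top graphs.* The *skeleton* of a node joins two vertices of its bag if they lie together in its boundary or in the boundary of a child. For a bag with at most eight vertices, take all linear orders. A larger skeleton is a cycle or a 3-connected planar graph. For a cycle, take the traversals that start at a boundary vertex. For a planar graph, take each flag whose edge lies in the boundary, and order the vertices by the depth-first search that starts there and follows the embedding. Lemma 4 now gives transfer.

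*Automorphisms of skeletons.* Let $g$ be an automorphism of a skeleton that preserves the boundary and has order at most two on it. Then $g^2=1$ in each of the following cases:

- The bag has at most one vertex outside the boundary, or the skeleton is a cycle.
- The skeleton is 3-connected and planar, and the boundary is a face. Here $g^2$ fixes a flag.
- The skeleton is 3-connected and planar, and the boundary is an edge. The action on the four flags of this edge embeds its stabilizer in the Klein four-group.
- The skeleton is $V_8$. Its edge stabilizers have order two or are Klein four-groups.

The only remaining skeleton is $K_{3,3}$, with an edge as boundary. Here either $g^2=1$, or $g$ has order four and permutes the other eight edges in two orbits of size four. Each of these edges carries one child.

It follows that every hole group has order at most two. This is automatic for a hole with two vertices. For three vertices, it holds because a subgroup of $S_3$ with no element of order three has order at most two.

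*Cancellation.* Suppose $\ell(A)=\ell(A')$. Regard each child as attached to its vertices in the bag, up to isomorphisms that fix them. Let $M$ be the multiset of the children in $\ell$. There is an automorphism $g$ as above, preserving the stored tuples, with
$$A+M=gA'+gM. \tag{6}$$

If $g^2=1$, add (6) to its image under $g$. We obtain $A+gA=A'+gA'$. So either $A=A'$, or $A=gA'$ and $M=gM$. In the second case $g$ is an automorphism of the context, so $A$ and $A'$ again have the same type.

If $g$ has order four, follow the orbit of the hole in (6). Its other three edges carry $gA'$, $g^2A'$ and $g^3A'$. Hence $A=g^4A'=A'$.

The scheme is therefore cancellative, and Theorem 1 applies. □

**Theorem 2.** *The class $\mathcal K_\Delta$ has transfer.*

*Proof.* Use the tree that has a node for every vertex and every block, rooted at the root of the meaning. A block node stores its edges. A vertex node stores the tuples that involve only its vertex.

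Every boundary is a single vertex. The multiset of the types of a node's children is an isomorphism invariant, so every letter is injective. The top graphs of vertex nodes have transfer by Lemma 4, and those of block nodes by Lemma 9. Apply Theorem 1. □

## 6 Grammar Induction

The *height* of a parse tree is the largest number of nonterminal nodes on a path.

**Theorem 3.** *There is a computable function $f$ with the following property. Let $G,G'$ be $k$-grammars over $\mathcal K_\Delta$ on the same backbone, with nonterminal set $N$. If $G(T)\cong G'(T)$ for all complete parse trees of height at most $|N|\,f(k,\Delta)$, then $G(T)\cong G'(T)$ for all complete parse trees.*

*Proof.* Let $T$ be a smallest tree on which the grammars disagree. Suppose one nonterminal occurs $n$ times on a path of $T$. Number these occurrences from the top. Let $T_i$ be the subtree at occurrence $i$, and let $C_i$ be the context around it. Put
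$$X(i,j)=G(C_i[T_j]),\qquad X'(i,j)=G'(C_i[T_j]).$$

Each of these meanings is obtained from a graph depending on $i$ and a graph depending on $j$, by identifying at most $k$ pairs of vertices. So $X$ and $X'$ are split arrays in $\mathcal K_\Delta$, without ports, for a transduction that depends only on $k$.

For $i<j$ the tree $C_i[T_j]$ is smaller than $T$, so $X(i,j)\cong X'(i,j)$. By Theorem 2, if $n$ exceeds a computable bound $f(k,\Delta)$, then $X(i,i)\cong X'(i,i)$ for some $i$. This is impossible, since $C_i[T_i]=T$. Hence $T$ has height at most $|N|\,f(k,\Delta)$. □

**Corollary 1.** *Let the target be a $k$-grammar over $\mathcal K_\Delta$. Suppose a learner knows the backbone, $k$, $\Delta$, and the meanings of the complete parse trees of height at most $|N|\,f(k,\Delta)$. Then all consistent $k$-grammars over $\mathcal K_\Delta$ on this backbone have the semantics of the target, and one of them can be computed.*

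*Proof.* The first statement is Theorem 3. Membership in $\mathcal K_\Delta$ is an MSO property, and $T\mapsto G(T)$ is an MSO transduction on a regular tree language. So it is decidable whether a grammar is over $\mathcal K_\Delta$ [CE12]. Enumerate the $k$-grammars, and return the first consistent one that passes this test. □

No subphrase has to be annotated, and no atom has to be aligned with a word.

**Corollary 2.** *Given $\Delta$ and two deterministic MSO transductions from finite ranked trees to $\mathcal K_\Delta$, it is decidable whether they are equivalent up to isomorphism of the outputs.*

*Proof.* Their domains are regular, so we first test whether the domains are equal. Then we repeat the proof of Theorem 3, with the states of an automaton for the domain in place of nonterminals. The tree $C_i[T_j]$ is a transduction of $C_i\sqcup T_j$. So the outputs form split arrays; by (F1), each definable label depends only on its own side. This gives a computable bound on the height of a smallest counterexample. □

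Planar graphs and graphs of treewidth at most three have no $K_5$ minor. Theorem 3 cannot be extended to the next treewidth.

**Theorem 4.** *There is an unambiguous backbone with the following property. For every finite set $E$ of its sentences, there are two 3-grammars on it that agree on $E$ but not on all sentences. All their meanings are connected, with treewidth at most four and degree at most six.*

The proof is in Appendix A. Graphs of treewidth at most four have no $K_6$ minor. Thus, for connected rooted meanings whose blocks have degree at most $\Delta\ge6$, we obtain two exact thresholds. A finite sublanguage that works for all lexicons exists, for every backbone and every $k$:

- for meanings of treewidth at most $w$, if and only if $w\le3$;
- for meanings with no $K_m$ minor, if and only if $m\le5$.

## 7 Conclusions

We have proved that shallow sentences determine the semantics of a grammar with a known backbone and boundedly many head variables, when its meanings are connected and rooted, have no $K_5$ minor, and have blocks of bounded degree. The sublanguage can be fixed before the lexicon is known. Every learner that fits it within this class arrives at the same semantics, whatever its search strategy. At treewidth four, no such sublanguage need exist.

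The height bound comes from repeated use of Ramsey's theorem, so it does not give an efficient learner. We have not determined whether the root or the degree bound can be removed.

## A Example

We prove Theorem 4. The construction passes a parity along pairs of vertices, an idea familiar from [CFI92].

A *polar graph* is a connected graph with two distinct ordered vertices, its poles 0 and 1. Let $-A$ be $A$ with its poles exchanged. Call $A$ *reversible* if $A\cong-A$.

Given polar graphs $A_0,A_1,A_2$, where $A_i$ has poles $a_i^0,a_i^1$, we build a polar graph $\langle A_0,A_1,A_2\rangle$. Take their disjoint union. Add new poles $v^0,v^1$, vertices $u_0,u_1,u_2,x^0,x^1$, and six vertices $g_{ij}$ for $i\ne j$. Add the atoms
$$a_i^s.slot=u_i,\qquad a_i^s.side=x^s,\qquad g_{ij}.from=u_i,\qquad g_{ij}.to=u_j.$$
Also add $g_{ij}.turn=v^0$ if $j\equiv i+1\pmod 3$, and $g_{ij}.turn=v^1$ otherwise.

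**Lemma 10.** *Let $B$ be irreversible, and suppose that no* side *edge leaves a pole of $A$ or $B$. Then $\langle A,B,-B\rangle$ is reversible if and only if $A$ is reversible or $A\cong\pm B$.*

*Proof.* An automorphism that preserves $\{v^0,v^1\}$ preserves in turn the sets of vertices $g_{ij}$, $u_i$, $a_i^s$ and $x^s$. So it is given by a permutation $\sigma$ of $\{0,1,2\}$, a sign $\varepsilon$ recording its action on $x^0,x^1$, and isomorphisms $A_i\cong\varepsilon A_{\sigma(i)}$. Conversely, all such data give an automorphism. It exchanges the poles exactly when $\sigma$ is a transposition.

For $\varepsilon=+$, a transposition is possible exactly when two of $A,B,-B$ are isomorphic, that is, when $A\cong\pm B$. For $\varepsilon=-$, the argument fixed by $\sigma$ must be reversible, so it must be $A$. If $A$ is reversible, we can indeed exchange $B$ and $-B$. □

*Proof of Theorem 4.* Let $D_m$ be a directed path of $m+1$ edges of colour *next*, from pole 0 to pole 1. It is irreversible. Define
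$$F_0(A)=A,\qquad F_{n+1}(A)=\langle F_n(A),\,F_n(D_n),\,-F_n(D_n)\rangle.$$

We claim that $F_n(D_m)$ is reversible exactly when $m<n$. This holds for $n=0$. Suppose it holds for $n$. Then $F_n(D_n)$ is irreversible. Counting edges, $F_n(D_m)\cong\pm F_n(D_n)$ holds exactly when $m=n$. Lemma 10 gives the claim for $n+1$.

Take the backbone
$$S\to C\,M,\qquad M\to E\mid E\,M,\qquad C\to c,\qquad E\to e.$$
The molecule of $e$ is one *next* edge, and the rules for $M$ join these edges into a path. The molecule of $c$ is $F_n$ with its one argument left empty, together with a root $r$. Its three head variables are $r$ and the two poles of the empty argument. The rule for $S$ identifies these two poles with the ends of the path.

In the grammar $G_n$, the atoms $r.first$ and $r.second$ point to the outer poles 0 and 1. In $G'_n$ they point to poles 1 and 0. The two meanings of $ce^{m+1}$ are isomorphic exactly when $F_n(D_m)$ is reversible, that is, when $m<n$. So for large $n$, the grammars agree on any given finite set of sentences and disagree on $ce^{n+1}$.

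The meanings are connected, and their largest degree is six, attained at the vertices $u_i$. For the treewidth, each operation $\langle\cdot,\cdot,\cdot\rangle$ uses the two adjacent bags
$$\{v^0,v^1,u_0,u_1,u_2\},\qquad\{u_0,u_1,u_2,x^0,x^1\}.$$
To the first we attach a bag for each $g_{ij}$ and its three neighbours. To the second we attach the bags $\{u_i,x^0,x^1,a_i^0,a_i^1\}$. By induction, each $A_i$ has a decomposition of width at most four with both poles in one bag, and we attach it there. One more bag holds $r$ and the outer poles. The width is at most four. □
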